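# Federated Learning under Arbitrary Client Participation Can Be Accelerated without Waiting for the Rarest Client

Claude

*Autonomous unpublished manuscript*

## Abstract

Ying, Li and Yang showed that their algorithm FOCUS converges exactly and linearly when clients join independent rounds with unknown probabilities. Their bound is quadratic in the condition number $\kappa$ and is governed by the rarest client. We weaken the participation assumption and improve all three of their rates. Suppose only that the expected wait for client $i$, given the past, is at most $T_i$. This allows Markov, cyclic and adaptive participation. We introduce PACE (**P**articipation-**A**daptive **C**lock with **E**xact convergence) and its accelerated version A-PACE, neither of which knows the $T_i$. On strongly convex losses, A-PACE needs $O((T_{\max}+\sqrt\kappa\,T_{\rm rms})\log(1/\epsilon))$ rounds, where $T_{\rm rms}$ is the root mean square of the $T_i$. PACE needs $O((T_{\max}+\kappa T_{\rm avg})\log(1/\epsilon))$ rounds under the Polyak–Łojasiewicz (PL) condition and $O(T_{\rm avg}/\epsilon)$ rounds on general smooth losses. For every vector of participation probabilities, we prove lower bounds that match these rates within factors $O(\sqrt{\log N})$, $O(\log N)$ and $O(\log N)$, where $N$ is the number of clients.

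## 1 Introduction

In federated learning, the server rarely controls which clients are present. Some appear in almost every round, others are seldom seen, and their absences may be correlated across clients and over time.

The objective is nevertheless the uniform average

$$F(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d .$$

Ying, Li and Yang [1, Theorem 1] proved that FOCUS minimizes $F$ with a constant learning rate and no bound on data heterogeneity. Their learning rate must shrink with the participation rate of the rarest client. Later analyses allow more general participation, but multiply the condition number, or $1/\epsilon$, by the largest delay [6, 7]. A single client holds only a $1/N$ share of $F$, so this price may be too high.

> **Question:** *How fast can a method converge for given participation rates, and can it do so without knowing them?*

We answer this up to logarithmic factors, in the worst case over correlations between clients. Our contributions are as follows.

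- A-PACE achieves a $\sqrt\kappa$ rate in which the coefficient of $\sqrt\kappa$ is the root-mean-square wait. In the PL and nonconvex cases, the corresponding coefficient for PACE is the mean wait (Theorem 1).
- Both methods have guarantees for every participation sequence, with no probabilistic assumption (Theorem 2).
- FOCUS itself, with local updates and a suitable learning rate, attains the two unaccelerated rates. This covers Markov participation, which [1] left open (Theorem 3).
- Nearly matching lower bounds hold for zero-respecting methods, even with unlimited local computation (Theorem 4).

| Method | Participation | Must know | Strongly convex | PL | Nonconvex |
|---|---|---|---|---|---|
| FOCUS [1] | i.i.d. rounds | $q_{\min}$ | $\kappa^2+\kappa Q$ | $\kappa Q$ | $Q$ |
| Stored gradients [4–7] | delays $\le D$ | $D$, except [5] | $\kappa D$ | $\kappa D$ | $D$ |
| Wait for all clients | any | nothing | $\sqrt\kappa\,C$ | $\kappa C$ | $C$ |
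| L-Katyusha [13] | i.i.d. rounds | all $p_i$ | $T_{\max}+\sqrt{\kappa T_{\rm avg}T_{\max}}$ | – | – |
| FOCUS (Theorem 3) | Assumption 1 | $T_{\rm avg}$ | $T_{\max}+\kappa T_{\rm avg}$ | $T_{\max}+\kappa T_{\rm avg}$ | $T_{\rm avg}$ |
| **A-PACE, PACE** | Assumption 1 | nothing | $T_{\max}+\sqrt\kappa\,T_{\rm rms}$ | $T_{\max}+\kappa T_{\rm avg}$ | $T_{\rm avg}$ |
| Lower bound | i.i.d. rounds | – | $T_{\max}+\sqrt{\kappa/H}\,T_{\rm rms}$ | $T_{\max}+\kappa T_{\rm avg}/H$ | $T_{\rm avg}/H$ |

**Table 1.** Round complexities, up to constants and initialization. The factor $\log(1/\epsilon)$ is omitted from the strongly convex and PL columns, and $1/\epsilon$ from the last. "Must know" refers to participation only. Here $H=1+\ln N$, $C$ is the expected time to hear from every client, and $Q=N^{-1/2}q_{\min}^{-3/2}$. For i.i.d. rounds, $C\ge T_{\max}$ and $Q\ge\max\{N,T_{\max}\}$. The L-Katyusha entry is our substitution into [13], explained in Section 2.

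## 2 Related Work

Averaging stored gradients goes back to IAG [2] and SAG [3]. Rates proportional to the largest delay appear in [4], in the recent analysis of Zhu, Heath and Mitra [6], and for the FedSUM family [7]. Wu et al. [5] use step sizes that need no delay bound. Markov sampling for SAG is treated in [6] and, through the largest hitting time, by Even [8]. Delays averaged over clients appear in the analysis of MIFA [9], with decaying steps or further assumptions. Dependence on delay quantiles is known for a single objective [10].

DREAM [11] accelerates under one fixed, known delay $D$, nearly matching the $D\sqrt\kappa$ lower bound of [12]. L-SVRG and L-Katyusha [13] reweight by known sampling probabilities. Under arbitrary correlation within a round, their variance constant is bounded by $O(LT_{\rm avg})$. If they are granted one full gradient every $T_{\max}$ rounds, their bounds become $T_{\max}+\kappa T_{\rm avg}$ and $T_{\max}+\sqrt{\kappa T_{\rm avg}T_{\max}}$. Since $T_{\rm rms}^2\le T_{\rm avg}T_{\max}$, the A-PACE bound is never worse than these. Gradient sliding [14] and multi-timescale primal-dual methods [15] query different components at different rates, on schedules fixed by the designer.

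Our proofs borrow several ideas. The inequality linking two visits of a client is the one behind gradient extrapolation [16] and anytime online-to-batch conversion [17]. Dividing a proximal term among time scales also occurs in [15]. The lower bounds split a chain between two groups as in [18], and the nonconvex chain is modeled on [19, 20]. The new ingredients are the clock equation (3), the potential function that goes with it, and the growth estimates for such clocks.

## 3 Ages, Waiting Times, and Arbitrary Client Participation

In round $r\ge1$, the server computes $x_r$. A possibly empty set $S_r\subseteq[N]$ of clients then pulls $x_r$ and pushes a reply.

We start with a *warm-up*, in which the server holds $x_0$ until every client has reported its gradient there. We call this round $0$ and put $S_0=[N]$. The proof in [1] also starts from a full set of gradients.

The last visit, the age and the waiting time of client $i$ are

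$$t_{r,i}=\max\{s<r: i\in S_s\},\qquad a_{r,i}=r-t_{r,i},\qquad W_{r,i}=\min\{k\ge1: i\in S_{r+k-1}\}.$$

For $v\in\mathbb R^N$, write $|v|_\nu=(\frac1N\sum_i|v_i|^\nu)^{1/\nu}$ and $|v|_\infty=\max_i|v_i|$.

### 3.1 Modeling Participation by Waiting Times

**Assumption 1 (Finite Expected Wait).** The sets $S_r$ are adapted to a filtration $(\mathcal F_r)$, and there are constants $T_i$ with $\mathbb E[W_{r,i}\mid\mathcal F_{r-1}]\le T_i$ for all $r$ and $i$.

Put $T_{\rm avg}=|T|_1$, $T_{\rm rms}=|T|_2$ and $T_{\max}=|T|_\infty$.

**Case 1: Independent Rounds.** In the model of [1], client $i$ is present with probability $p_i$, so $T_i=1/p_i$. The weights used there, $q_i=\mathbb E[\mathbf 1\{i\in S_r\}/|S_r|]$, satisfy $q_i\le p_i$ and $q_{\min}\le 1/N$. Hence $Q\ge1/q_{\min}\ge\max\{N,T_{\max}\}$.

**Case 2: Markov Participation.** Let $S_r$ be a function of a finite irreducible Markov chain, with each client present in some state. Take $T_i$ to be the largest expected time, over starting states, until the next state in which $i$ is present.

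**Case 3: Cyclic or Adversarial Participation.** Client $i$ appears at least once in every $T_i$ rounds. The schedule may depend on the iterates.

Let $m_i=\lfloor 2T_i\rfloor$. Markov's inequality gives $\mathbb P(W_{r,i}>m_i\mid\mathcal F_{r-1})\le\frac12$. Iterating,

$$\mathbb P(W_{r,i}>k\mid\mathcal F_{r-1})\le 2^{-\lfloor k/m_i\rfloor}. \tag{1}$$

The warm-up therefore exceeds $2T_{\max}\lceil\log_2(N/\epsilon)\rceil$ rounds with probability at most $\epsilon$. This cost is paid once and is additional to the upper bounds we state. The warm-up ends at a stopping time, so Assumption 1 remains valid after it.

## 4 From Delays to Clocks: PACE and A-PACE

### 4.1 FOCUS as a Method with Stored Gradients

Telescoping the tracking variable in [1, Algorithm 1] gives the following form of FOCUS. Client $i$ stores a vector $g_{r,i}$, which changes only when the client is present. Starting from $x_1=x_0$,

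$$
\begin{aligned}
&z_0=x_r,\quad z_{k+1}=z_k-\eta\big(\nabla f_i(z_k)-g_{r-1,i}\big),\quad g_{r,i}=\nabla f_i(z_{\tau-1}) &&(i\in S_r),\\
&x_{r+1}=x_r-\eta\textstyle\sum_{i=1}^N g_{r,i}.
\end{aligned}\tag{2}
$$

Here $\eta$ must be chosen in advance to tolerate future staleness. We instead give the server a scalar *clock* that measures progress. In each round, it advances the clock as far as the present staleness allows.

### 4.2 PACE Uses Path Length as Its Clock

The error of a stored gradient is at most $L$ times the distance traveled since it was computed, where $L$ is the smoothness constant. PACE moves until the average of these bounds reaches half the norm of its search direction.

**Algorithm 1 (PACE).** Set $\ell_0=0$. For $r=1,\dots,R$:

1. Let $y_r=\frac1N\sum_i\nabla f_i(x_{t_{r,i}})$ and $\bar\ell_r=\frac1N\sum_i\ell_{t_{r,i}}$.
2. Set $\ell_r=\max\{\ell_{r-1},\ \bar\ell_r+\|y_r\|/(2L)\}$, $\ s_r=\ell_r-\ell_{r-1}$ and $c_r=3L(\ell_r-\bar\ell_r)$.
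3. Set $x_r=x_{r-1}-s_r\,y_r/\|y_r\|$, or $x_r=x_{r-1}$ if $s_r=0$.
4. Each $i\in S_r$ pulls $x_r$ and pushes $\nabla f_i(x_r)-\nabla f_i(x_{t_{r,i}})$.

Return $x_R$, and also $\hat x_R=x_{r-1}$ for an index $r\le R$ minimizing $c_r$.

### 4.3 A-PACE Uses the Momentum Weight as Its Clock

For $\mu$-strongly convex losses, put $h_i=f_i-\frac\mu2\|\cdot\|^2$ and $\kappa=L/\mu$. An accelerated method with accumulated weight $A$ can afford a quadratic potential of curvature $\mu A$. We divide this curvature among the clients. A client last seen at weight $A'$ needs the share $2L(A-A')^2/(NA')$ to absorb the next change in its gradient. The clock advances until the shares add up to $\mu A$.

**Algorithm 2 (A-PACE).** Set $A_0=1$ and $w_0=w_0^+=\mu x_0$. For $r=1,\dots,R$, writing $t_i=t_{r,i}$:

1. Let $A_r$ be the larger root of the quadratic equation
$$\frac1N\sum_i\frac{(A_r-A_{t_i})^2}{A_{t_i}}=\frac{A_r}{2\kappa}. \tag{3}$$
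2. Set $y_r=\frac1N\sum_i\nabla h_i(x_{t_i})$ and $w_r=w_{r-1}^+-(A_r-A_{r-1})y_r$.
3. Define $x_r$ by
$$\frac{2L}N\sum_i\frac{A_r-A_{t_i}}{A_{t_i}}\,(A_rx_r-A_{t_i}x_{t_i})=w_r. \tag{4}$$
4. Each $i\in S_r$ pulls $x_r$ and pushes $\delta_{r,i}=\nabla h_i(x_r)-\nabla h_i(x_{t_i})$.
5. Set $w_r^+=w_r-\frac1N\sum_{i\in S_r}(A_r-A_{t_i})\delta_{r,i}$.

Return $v_R=w_R/(\mu A_R)$.

Each participating client computes one gradient. The server maintains running sums. To update them it needs $(A_{t_i},x_{t_i})$ for $i\in S_r$, which it can store or receive from the client.

## 5 Performance Analysis

Let $F^\star=\inf F>-\infty$ and $\Delta=F(x_0)-F^\star$. All proofs are in the appendix.

**Assumption 2 ($L$-Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 ($\mu$-Strong Convexity).** Each $f_i$ is $\mu$-strongly convex. In this case $\kappa=L/\mu$, and $x^\star$ is the minimizer of $F$.

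**Assumption 4 (PL Condition).** $\|\nabla F(x)\|^2\ge2\beta(F(x)-F^\star)$ for all $x$, where $0<\beta\le L$. In this case $\kappa=L/\beta$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $R\ge1$.*

- ***Strongly convex.** Under Assumption 3, A-PACE satisfies*
$$\mathbb E\|v_R-x^\star\|^2\le\frac{8\Delta}{\mu}\exp\Big(-\frac{R}{320\,(T_{\max}+\sqrt{2\kappa}\,T_{\rm rms})}\Big).$$
- ***PL.** Under Assumption 4, PACE satisfies*
$$\mathbb EF(x_R)-F^\star\le2\Delta\exp\Big(-\frac{R}{320\,(T_{\max}+5\kappa T_{\rm avg})}\Big).$$
- ***General nonconvex.** PACE satisfies*
$$\mathbb E\|\nabla F(\hat x_R)\|^2\le\frac{9L\Delta\,T_{\rm avg}}{R}.$$

**Remark.** Suppose $N-1$ clients appear together with probability $1/2$, and the last appears with probability $N^{-1/2}$. Then $T_{\rm rms}\le\sqrt5$. For $\kappa\ge N$, A-PACE needs $O(\sqrt\kappa\log(1/\epsilon))$ rounds, the same order as under full participation. The corresponding factors in Table 1 are $N^{1/4}\sqrt\kappa$ for L-Katyusha, $\sqrt{N\kappa}$ for waiting, and at least $\kappa^2$ for [1].

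### 5.1 Why Is No Knowledge of Participation Needed?

The clocks respond to the visits that actually occur. A round with very stale gradients may stop a clock, but never turns it back. This gives a deterministic guarantee.

**Theorem 2.** *Let Assumption 2 hold. Fix any sequence $S_1,S_2,\dots$ and any $K>0$.*

- ***Strongly convex.** Under Assumption 3, if $G$ rounds $r\le R$ satisfy $|a_r|_\infty+\sqrt{2\kappa}\,|a_r|_2\le K$, then A-PACE has $\|v_R-x^\star\|^2\le(4\Delta/\mu)e^{-G/K}$.*
- ***PL.** Under Assumption 4, if $G$ rounds $r\le R$ satisfy $|a_r|_\infty+5\kappa|a_r|_1\le K$, then PACE has $F(x_R)-F^\star\le\Delta e^{-G/K}$.*
- ***General nonconvex.** If $G\ge1$ rounds $r\le R$ satisfy $|a_r|_1\le K$, then PACE has $\|\nabla F(\hat x_R)\|^2\le9L\Delta K/G$.*

The number $K$ is not an input. Taking it to be the median of the relevant quantity gives $G\ge R/2$, however stale the remaining rounds are.

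### 5.2 Extension to FOCUS with Local Updates

Let $\zeta^2=\frac1N\sum_i\|g_{0,i}-\nabla f_i(x_0)\|^2$ and $\Delta'=\Delta+\zeta^2/(3L)$. The warm-up gives $\zeta=0$, but the next result does not require it.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and run (2) with $0<\eta\le\min\{\frac1{40LNT_{\rm avg}},\frac1{3L(\tau-1)}\}$.*

- ***Strongly convex or PL.** Under Assumption 4, which Assumption 3 implies with $\beta=\mu$,*
$$\mathbb EF(x_{R+1})-F^\star\le\Delta'\exp\Big(-R\min\Big\{\eta N\beta,\frac1{10T_{\max}}\Big\}\Big).$$
- ***General nonconvex.***
$$\frac1R\sum_{r=1}^R\mathbb E\|\nabla F(x_r)\|^2\le\frac{2\Delta'}{\eta NR}.$$

### 5.3 Lower Bounds

Call a method *zero-respecting* if it starts from $x_0=0$ and obeys the following rule. A vector formed by the server or a client may be nonzero only in coordinates that were nonzero in a message it received or a gradient it evaluated. Only client $i$ evaluates $\nabla f_i$, and each round has one pull followed by one push.

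Such a method may be randomized, know the participation law, and take unlimited local steps. Started at $0$, FOCUS, PACE and A-PACE all belong to this class.

Fix $N\ge2$ and $0<p_1\le\dots\le p_N\le1$. With $T_i=1/p_i$, define $\underline T_\nu=\max_k T_k(k/N)^{1/\nu}$ for $\nu\in\{1,2\}$. Appendix E shows that

$$\underline T_\nu\le|T|_\nu\le\underline T_\nu\Big(1+\ln\min\{N,(p_N/p_1)^\nu\}\Big)^{1/\nu}. \tag{5}$$

**Theorem 4.** *There is an i.i.d. participation law with marginals $p_i$ such that, for every $R\ge1$ and all admissible $L,\mu,\beta$, each statement below holds on some instance satisfying Assumption 2. Here $x$ is the output of any zero-respecting method after $R$ rounds in total.*

- ***Strongly convex.** Assumption 3 holds, and*
$$\mathbb E\|x-x^\star\|^2\ge\frac12\Big(1-\frac{15}{T_{\max}+\sqrt\kappa\,\underline T_2}\Big)_+^R\|x^\star\|^2,\qquad x^\star\neq0.$$
- ***PL.** Assumption 4 holds, and*
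$$\mathbb EF(x)-F^\star\ge\frac14\Big(1-\frac{1081}{T_{\max}+\kappa\underline T_1}\Big)_+^R\Delta,\qquad\Delta>0.$$
- ***General nonconvex,** for $R\ge T_{\max}$ and any prescribed $\bar\Delta>0$. We have $\Delta\le\bar\Delta$ and*
$$\mathbb E\|\nabla F(x)\|^2\ge\frac{L\bar\Delta\,\underline T_1}{2400R}.$$

By (5), the strongly convex exponent in Theorem 1 is optimal within a factor $O(\sqrt{\log N})$. The other two rates are optimal within $O(\log N)$. The gaps are constant when $p_N/p_1$ is bounded.

## 6 Conclusion

Acceleration under arbitrary participation requires neither independent rounds nor knowledge of the participation rates. The leading term depends on the root-mean-square wait for strongly convex losses, and on the mean wait in the other two cases. The longest wait contributes a separate additive term.

**Limitations.** We use exact gradients, assume that $L$ (and $\mu$ for A-PACE) is known, and have not optimized constants. The lower bounds take the worst correlation among clients with the given marginals. Particular laws, such as uniform sampling of one client, permit faster variance-reduced methods [3, 13].

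**Future Work.** It remains to close the logarithmic gap, to handle stochastic gradients, and to adapt to independence among clients when it is present.

# Appendix

## A Conventions and Notation

We write $x[j]$ for the $j$-th coordinate of $x$, and $t_\pm=\max\{\pm t,0\}$. Besides the usual quadratic upper bound for smooth functions, we use the following fact [21, Theorem 2.1.5]. If $D$ is convex with $L$-Lipschitz gradient, then for all $u$ and $x$,

$$D(u)\ge D(x)+\langle\nabla D(x),u-x\rangle+\tfrac1{2L}\|\nabla D(u)-\nabla D(x)\|^2. \tag{6}$$

For $\nu\in\{1,2\}$ and $\alpha>0$, a *$(\nu,\alpha)$-clock* is a nondecreasing sequence $A_0=1,A_1,\dots,A_R$ such that

$$\big|(A_r/A_{t_{r,i}}-1)_i\big|_\nu\ge\alpha\qquad(1\le r\le R). \tag{7}$$

## B Growth of Clocks

### B.1 Arbitrary Sequences

**Lemma 1 (Counting Lemma).** *Let $0=\theta_0\le\dots\le\theta_R$ and $\rho\ge0$. Suppose that in each of $G$ rounds $r\le R$, some client has $\theta_r-\theta_{t_{r,i}}\ge\rho a_{r,i}$. Then $\theta_R\ge\rho G$.*

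*Proof.* Let $G_r$ count these rounds up to $r$. We show $\theta_r\ge\rho G_r$ by induction. If $r$ is not counted, use $\theta_r\ge\theta_{r-1}$. Otherwise, $\theta_r\ge\rho(G_{t_{r,i}}+a_{r,i})\ge\rho G_r$. ∎

**Lemma 2.** *If $G$ rounds $r\le R$ satisfy $|a_r|_\infty+|a_r|_\nu/\alpha\le K$, then every $(\nu,\alpha)$-clock has $A_R\ge e^{G/K}$.*

*Proof.* We have $e^x-1\le x/(1-x)$ on $[0,1)$. In each such round, therefore,

$$\big|(e^{a_{r,i}/K}-1)_i\big|_\nu\le\frac{|a_r|_\nu}{K-|a_r|_\infty}\le\alpha.$$

By (7), some client has $A_r/A_{t_{r,i}}\ge e^{a_{r,i}/K}$. Apply Lemma 1 to $\theta_r=\ln A_r$. ∎

### B.2 Random Sequences

**Lemma 3 (Clock Lemma).** *Let Assumption 1 hold, and put $K=T_{\max}+|T|_\nu/\alpha$. There is a sequence $B_r$, depending only on $\nu$, $\alpha$ and the participation, such that every $(\nu,\alpha)$-clock has $A_R\ge B_R$, and*

$$\mathbb E[1/B_R]\le2e^{-R/(320K)}.$$

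*Proof.* **The slowest clock.** Set $B_0=1$, and let $B_r\ge B_{r-1}$ satisfy (7) with equality. The left side of (7) is continuous, strictly increasing and unbounded in $B_r\ge B_{r-1}$. At $B_r=B_{r-1}$ it is zero if $r=1$. For $r\ge2$ it is at most $\alpha$ there, because $t_{r,i}\ge t_{r-1,i}$. So $B_r$ is well defined and $\mathcal F_{r-1}$-measurable.

Suppose $r$ is the first index with $A_r<B_r$. Then $0\le A_r/A_{t_{r,i}}-1<B_r/B_{t_{r,i}}-1$ for every $i$, contradicting (7). Hence $A_r\ge B_r$ for all $r$.

**Progress within a block.** Fix $s\ge1$ and let $n=2\lceil20K\rceil$, so that $40K\le n\le42K$. Put $\lambda_i=B_s/B_{t_{s,i}}-1$. This vector is $\mathcal F_{s-1}$-measurable and has $|\lambda|_\nu=\alpha$. For $1\le j\le n$, define

$$V_{j,i}=\frac2n\min\{a_{s+j,i},j\}+e\,\lambda_i\mathbf 1\{W_{s,i}>j\}.$$

Call $j$ *good* if $|V_j|_\nu\le\alpha$, and let $G_j$ count the good indices up to $j$. We claim that

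$$B_{s+j}\ge B_se^{G_j/n}\qquad(0\le j\le n). \tag{8}$$

Let $j$ be the first index at which (8) fails. By monotonicity, $j$ is good. Fix $i$ and write $t=t_{s+j,i}$ and $a=a_{s+j,i}$.

- If $W_{s,i}\le j$, then $a\le j$ and $B_t\ge B_se^{(G_j-a)/n}$. Hence $B_{s+j}/B_t<e^{a/n}\le1+2a/n$.
- If $W_{s,i}>j$, then $a>j$ and $t=t_{s,i}$. Hence $B_{s+j}/B_t<e^{j/n}(1+\lambda_i)\le1+2j/n+e\lambda_i$.

In both cases $0\le B_{s+j}/B_t-1<V_{j,i}$. Taking norms gives $\alpha<|V_j|_\nu$, a contradiction. This proves (8).

**Many indices are good.** Condition on $\mathcal F_{s-1}$. By (1), $\min\{a_{s+j,i},j\}$ exceeds an integer $k\ge0$ with probability at most $2^{-\lfloor k/m_i\rfloor}$. It is thus stochastically dominated by $m_i$ times a geometric variable of parameter $\frac12$. Its second moment is at most $6m_i^2\le25T_i^2$.

For $j>n/2$ we have $j\ge10m_i$, so the event $W_{s,i}>j$ has probability at most $2^{-10}$. The triangle and Jensen inequalities give

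$$\mathbb E\big[|V_j|_\nu\mid\mathcal F_{s-1}\big]\le\frac{10|T|_\nu}{n}+\frac{e\alpha}{32}\le\frac\alpha2 .$$

Each $j>n/2$ is therefore good with probability at least $\frac12$, and $\mathbb E[G_n\mid\mathcal F_{s-1}]\ge n/4$. By (8) and the bound $e^{-x}\le1-x/2$ on $[0,1]$,

$$\mathbb E[1/B_{s+n}\mid\mathcal F_{s-1}]\le\frac{7}{8B_s}.$$

Iterating from $s=1$ gives $\mathbb E[1/B_R]\le(7/8)^{\lfloor(R-1)/n\rfloor}\le(7/8)^{R/n-1}\le2e^{-R/(320K)}$. ∎

## C Proof of the Convergence of A-PACE and PACE

### C.1 Useful Observations for A-PACE

**The iteration is well defined.** Equation (3) reads $\chi_r(A_r)=1/(2\kappa)$, where

$$\chi_r(A)=\frac1N\sum_i\Big(\frac{A}{A_{t_{r,i}}}+\frac{A_{t_{r,i}}}{A}-2\Big).$$

This function increases strictly to infinity for $A\ge\max_iA_{t_{r,i}}$. We show by induction that $A_r\ge A_{r-1}$ and $A_r>A_{t_{r,i}}$ for all $i$. This holds for $r=1$, since $\chi_1(1)=0$.

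If $S_r=\emptyset$, then $\chi_{r+1}=\chi_r$, and the last visits and the values of $A,w,x$ are unchanged. Otherwise, $\chi_{r+1}(A_r)$ is obtained from $\chi_r(A_r)$ by deleting the positive terms with $i\in S_r$, so $A_{r+1}>A_r$. This completes the induction. In particular, $x_r$ has a positive coefficient in (4).

Since $x+1/x-2\le(x-1)^2$ for $x\ge1$, the sequence $A_r$ is a $(2,(2\kappa)^{-1/2})$-clock.

**The potential.** For $r\ge1$ and $u\in\mathbb R^d$, define

$$P_{r,i}(u)=A_r(x_r-u)-A_{t_{r,i}}(x_{t_{r,i}}-u),\qquad M_r(u)=\frac LN\sum_i\frac{\|P_{r,i}(u)\|^2}{A_{t_{r,i}}}.$$

For $r=0$, set $t_{0,i}=0$, $P_{0,i}=0$, $\delta_{0,i}=0$ and $M_0(u)=\frac\mu2\|u-x_0\|^2$. Differentiating and using (3) and (4),

$$\nabla M_r(u)=\mu A_ru-w_r\qquad(r\ge0). \tag{9}$$

Let $D_i(x)=h_i(x)-h_i(x^\star)-\langle\nabla h_i(x^\star),x-x^\star\rangle$. This function is convex with $L$-Lipschitz gradient, and both it and its gradient vanish at $x^\star$. Note also that $\frac1N\sum_i\nabla h_i(x^\star)=-\mu x^\star$. Put

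$$E_r=\frac1N\sum_i\Big[A_{t_{r,i}}D_i(x_{t_{r,i}})+\big\langle\nabla D_i(x_{t_{r,i}}),P_{r,i}(x^\star)\big\rangle\Big],\qquad\Psi_r=M_r(x^\star)+E_r .$$

Expanding $D_i$ gives $E_0=\Delta-\frac\mu2\|x_0-x^\star\|^2$, so $\Psi_0=\Delta$.

### C.2 Descent Lemma for A-PACE

**Lemma 4.** *Under Assumptions 2 and 3, $\Psi_{r+1}\le\Psi_r$ for every $r\ge0$ and every participation sequence.*

*Proof.* If $S_r=\emptyset$, then $\Psi_{r+1}=\Psi_r$. Otherwise $b=A_{r+1}-A_r>0$. Put $z=(A_{r+1}x_{r+1}-A_rx_r)/b$, and abbreviate $t_i=t_{r,i}$ and $\delta_i=\delta_{r,i}$. Then

$$P_{r+1,i}(u)=b(z-u)+\mathbf 1\{i\notin S_r\}\,P_{r,i}(u). \tag{10}$$

Define

$$J(u)=\frac1N\sum_{i\in S_r}\Big[\langle\delta_i,P_{r,i}(u)\rangle-\frac{A_{t_i}}{4L}\|\delta_i\|^2\Big].$$

**The change in $E$.** For $i\in S_r$, inequality (6) and convexity give

$$D_i(x_r)-D_i(x_{t_i})\le\langle\nabla D_i(x_r),x_r-x_{t_i}\rangle-\tfrac1{2L}\|\delta_i\|^2,$$

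$$D_i(x_r)\le\langle\nabla D_i(x_r),x_r-x^\star\rangle.$$

Multiply these by $A_{t_i}$ and $A_r-A_{t_i}$ respectively, and add:

$$A_rD_i(x_r)-A_{t_i}D_i(x_{t_i})\le\langle\nabla D_i(x_r),P_{r,i}(x^\star)\rangle-\frac{A_{t_i}}{2L}\|\delta_i\|^2.$$

Now use (10) and $\frac1N\sum_i\nabla D_i(x_{t_{r+1,i}})=y_{r+1}+\mu x^\star$ to obtain

$$E_{r+1}-E_r\le J(x^\star)+b\langle y_{r+1}+\mu x^\star,z-x^\star\rangle. \tag{11}$$

**The change in $M$.** Consider

$$\Gamma(u)=M_{r+1}(u)-M_r(u)+J(u)+b\langle y_{r+1},z-u\rangle+\frac{b\mu}2\big(\|z\|^2-\|u\|^2\big).$$

By (9) and steps 2 and 5 of Algorithm 2,

$$\nabla\Gamma(u)=w_r-w_{r+1}-\frac1N\sum_{i\in S_r}(A_r-A_{t_i})\delta_i-by_{r+1}=0 .$$

So $\Gamma$ is constant, and we may evaluate it at $u=z$. For $r=0$, (10) gives $\Gamma(z)=-M_0(z)\le0$. For $r\ge1$, the terms with $i\notin S_r$ cancel by (10), and the others form squares:

$$\Gamma(z)=-\frac LN\sum_{i\in S_r}\frac1{A_{t_i}}\Big\|P_{r,i}(z)-\frac{A_{t_i}}{2L}\delta_i\Big\|^2\le0.$$

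Finally, $\langle x^\star,z-x^\star\rangle\le\frac12(\|z\|^2-\|x^\star\|^2)$. With (11), this gives $\Psi_{r+1}-\Psi_r\le\Gamma(x^\star)=\Gamma(z)\le0$. ∎

### C.3 Descent Lemma for PACE

**Lemma 5.** *Under Assumption 2, PACE satisfies*

$$\|\nabla F(x_{r-1})\|\le c_r\qquad\text{and}\qquad F(x_r)\le F(x_{r-1})-\tfrac13c_rs_r .$$

*Proof.* For $t\le r-1$ we have $\|x_{r-1}-x_t\|\le\ell_{r-1}-\ell_t$. Hence

$$\|y_r-\nabla F(x_{r-1})\|\le L(\ell_{r-1}-\bar\ell_r)=\tfrac13c_r-Ls_r .$$

Step 2 gives $\|y_r\|\le\frac23c_r$, with equality when $s_r>0$. The first claim follows. The second is trivial if $s_r=0$. If $s_r>0$, smoothness gives

$$F(x_r)-F(x_{r-1})\le-\tfrac23c_rs_r+s_r\big(\tfrac13c_r-Ls_r\big)+\tfrac L2s_r^2\le-\tfrac13c_rs_r.\qquad∎$$

### C.4 Proof of Theorems 1 and 2 (Strong Convexity)

For any vectors $x$ and $P$ and any $A>0$, inequality (6) gives

$$AD_i(x)+\langle\nabla D_i(x),P\rangle\ge\frac A{2L}\|\nabla D_i(x)\|^2+\langle\nabla D_i(x),P\rangle\ge-\frac L{2A}\|P\|^2 .$$

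Thus $E_R\ge-\frac12M_R(x^\star)$. By (9), the nonnegative quadratic $M_R$ has Hessian $\mu A_RI$ and minimizer $v_R$. Lemma 4 now yields

$$\Delta\ge\Psi_R\ge\tfrac12M_R(x^\star)\ge\tfrac14\mu A_R\|v_R-x^\star\|^2 .$$

Apply Lemmas 2 and 3 with $\nu=2$ and $\alpha=(2\kappa)^{-1/2}$. ∎

### C.5 Proof of Theorems 1 and 2 (PL Condition)

Let $\psi_r=\sqrt{F(x_r)-F^\star}$, which is nonincreasing by Lemma 5. Outcomes with $\psi_R=0$ contribute no error, so suppose $\psi_R>0$. For $r\le R$, Lemma 5 and Assumption 4 give $c_r\ge\sqrt{2\beta}\,\psi_{r-1}$. Therefore

$$2\psi_{r-1}(\psi_{r-1}-\psi_r)\ge\psi_{r-1}^2-\psi_r^2\ge\tfrac13\sqrt{2\beta}\,\psi_{r-1}s_r ,$$

that is, $s_r\le6(\psi_{r-1}-\psi_r)/\sqrt{2\beta}$. Summing over the steps since each client's last visit,

$$\sqrt{2\beta}\,\psi_r\le c_r=\frac{3L}N\sum_i(\ell_r-\ell_{t_{r,i}})\le\frac{18L}{\sqrt{2\beta}}\cdot\frac1N\sum_i(\psi_{t_{r,i}}-\psi_r).$$

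Hence $\frac1N\sum_i(\psi_{t_{r,i}}/\psi_r-1)\ge1/(9\kappa)$. Since $x^2-1\ge2(x-1)$, the sequence $A_r=\Delta/\psi_r^2$ is a $(1,1/(5\kappa))$-clock. Apply Lemmas 2 and 3 to $F(x_R)-F^\star=\Delta/A_R$. ∎

### C.6 Proof of Theorems 1 and 2 (General Nonconvexity)

Let $c=\min_{r\le R}c_r$. Lemma 5 gives $\|\nabla F(\hat x_R)\|\le c$ and

$$c\,\ell_R\le\sum_{r\le R}c_rs_r\le3\Delta. \tag{12}$$

In a round with $|a_r|_1\le K$,

$$\frac1N\sum_i(\ell_r-\ell_{t_{r,i}})\ge\frac c{3L}\ge\frac{c}{3LK}|a_r|_1.$$

Some client therefore satisfies the condition of Lemma 1 with $\theta=\ell$ and $\rho=c/(3LK)$. Thus $\ell_R\ge cG/(3LK)$, and (12) gives $c^2\le9L\Delta K/G$. This proves Theorem 2.

For Theorem 1, note that the step $s_k$ occurs in $\ell_r-\ell_{t_{r,i}}$ exactly when $k\le r<k+W_{k,i}$. Hence

$$Rc^2\le c\sum_{r\le R}c_r\le3L\sum_{k\le R}c_ks_k\,|W_k|_1 .$$

The product $c_ks_k$ is $\mathcal F_{k-1}$-measurable. Assumption 1 and (12) give $R\,\mathbb Ec^2\le9L\Delta T_{\rm avg}$. ∎

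## D Proof of the Convergence of FOCUS

Put $\gamma=\eta N$ and $\bar g_r=\frac1N\sum_ig_{r,i}$, so that $x_{r+1}=x_r-\gamma\bar g_r$. Fix $0\le\lambda\le1/(10T_{\max})$. For a random sequence $X$, define the norm

$$\|X\|_\lambda=\Big(\sum_{r=1}^Re^{\lambda r}\,\mathbb E\|X_r\|^2\Big)^{1/2}.$$

All norms below are finite, since each iterate takes finitely many values.

### D.1 Tracking Lemma

**Lemma 6.** *Under the conditions of Theorem 3, $\|\bar g-\nabla F(x)\|_\lambda^2\le24T_{\rm avg}\zeta^2+\frac12\|\bar g\|_\lambda^2$.*

*Proof.* In the local loop of (2), let $\xi_k=\nabla f_i(z_k)-g_{r-1,i}$. Smoothness gives $\|\xi_{k+1}-\xi_k\|\le\eta L\|\xi_k\|$. By induction,

$$\|\xi_{\tau-1}-\xi_0\|\le\big((1+\eta L)^{\tau-1}-1\big)\|\xi_0\|\le(e^{1/3}-1)\|\xi_0\|\le\tfrac12\|\xi_0\|.$$

So the errors $\varepsilon_{r,i}=\|g_{r,i}-\nabla f_i(x_r)\|$ satisfy

$$\varepsilon_{r,i}\le2^{-\mathbf 1\{i\in S_r\}}\big(\varepsilon_{r-1,i}+L\|x_r-x_{r-1}\|\big).$$

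Let $n_i(s,r)$ count the visits of client $i$ in rounds $s+1,\dots,r$. Unrolling the recursion,

$$\varepsilon_{r,i}\le2^{-n_i(0,r)}\varepsilon_{0,i}+\gamma L\sum_{s=1}^{r-1}2^{-n_i(s,r)}\|\bar g_s\|.$$

By (1), each block of $m_i$ rounds contains a visit with conditional probability at least $\frac12$. Hence

$$\mathbb E[4^{-n_i(s,r)}\mid\mathcal F_s]\le(5/8)^{\lfloor(r-s)/m_i\rfloor}.$$

Define $k_i(j)=e^{\lambda j/2}(4/5)^{\lfloor j/m_i\rfloor}$. Since $\bar g_s$ is $\mathcal F_s$-measurable and $5/8\le(4/5)^2$, Minkowski's inequality gives

$$e^{\lambda r/2}(\mathbb E\varepsilon_{r,i}^2)^{1/2}\le k_i(r)\varepsilon_{0,i}+\gamma L\sum_{s=1}^{r-1}k_i(r-s)\,e^{\lambda s/2}(\mathbb E\|\bar g_s\|^2)^{1/2}.$$

As $\lambda m_i/2\le0.1$, we have $k_i(j)\le e^{0.1}(0.8e^{0.1})^{\lfloor j/m_i\rfloor}$. Summing geometric series gives $\sum_{j\ge0}k_i(j)\le20T_i$ and $\sum_{j\ge0}k_i(j)^2\le12T_i$. Young's convolution inequality then yields

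$$\|\varepsilon_{\cdot,i}\|_\lambda\le\sqrt{12T_i}\,\varepsilon_{0,i}+20\gamma LT_i\|\bar g\|_\lambda .$$

Average over $i$, and use Cauchy–Schwarz and $20\gamma LT_{\rm avg}\le\frac12$:

$$\|\bar g-\nabla F(x)\|_\lambda\le\sqrt{12T_{\rm avg}}\,\zeta+\tfrac12\|\bar g\|_\lambda.$$

Squaring proves the lemma. ∎

### D.2 Proof of Theorem 3

Let $\Delta_r=F(x_r)-F^\star$. By smoothness,

$$\Delta_{r+1}\le\Delta_r-\frac\gamma2\|\nabla F(x_r)\|^2-\frac\gamma2(1-\gamma L)\|\bar g_r\|^2+\frac\gamma2\|\bar g_r-\nabla F(x_r)\|^2 .$$

Multiply by $e^{\lambda r}$, take expectations and sum. Lemma 6 and $1-\gamma L\ge\frac12$ give

$$\sum_{r=1}^Re^{\lambda r}\,\mathbb E\Big[\Delta_{r+1}-\Delta_r+\frac\gamma2\|\nabla F(x_r)\|^2\Big]\le12\gamma T_{\rm avg}\zeta^2\le\frac{\zeta^2}{3L}.$$

Taking $\lambda=0$ proves the nonconvex bound. Under Assumption 4, take $\lambda=\min\{\gamma\beta,1/(10T_{\max})\}$. The bracket is then at least $\Delta_{r+1}-e^{-\lambda}\Delta_r$, and the sum telescopes to give $e^{\lambda R}\,\mathbb E\Delta_{R+1}\le\Delta'$. ∎

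## E Proof of the Lower Bounds

### E.1 Useful Observations

**Proof of (5).** The first inequality follows from $|T|_\nu^\nu\ge(k/N)T_k^\nu$. For the second, the fraction of clients with $T_i^\nu>t$ is at most $\min\{1,\underline T_\nu^\nu/t\}$. Integrating over $0<t<T_{\max}^\nu$ gives

$$|T|_\nu^\nu\le\underline T_\nu^\nu\big(1+\ln(T_{\max}^\nu/\underline T_\nu^\nu)\big).$$

Now use $\underline T_\nu^\nu\ge\max\{T_{\max}^\nu/N,\,T_N^\nu\}$.

**The participation law.** Let $U_r$ be independent and uniform on $[0,1]$, and set $S_r=\{i:U_r\le p_i\}$. Since $T_k$ is nonincreasing and $\lfloor N/2\rfloor\ge N/3$, for each $\nu$ there is $k\le N/2$ with

$$T_k(k/N)^{1/\nu}\ge3^{-1/\nu}\,\underline T_\nu. \tag{13}$$

Let $Z$ be the number of rounds $r\le R$ in which any of the clients $1,\dots,k$ is present. Then $Z\sim\mathrm{Bin}(R,p_k)$, and

$$\mathbb E\,\theta^{4Z}=\big(1-p_k(1-\theta^4)\big)^R. \tag{14}$$

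**Chains.** A *chain* is a sum $f=\sum_j\varphi_j$ in which $\varphi_j$ depends only on those of $x[j-1],x[j]$ that exist. For $j\ge2$, we require its gradient to vanish when these coordinates vanish. To *split* the chain with factor $\rho$, give $\rho\sum_{j\text{ odd}}\varphi_j$ to clients $1,\dots,k$, give $\rho\sum_{j\text{ even}}\varphi_j$ to clients $k+1,\dots,2k$, and give zero to the rest. The average loss is $(\rho k/N)f$.

**Lemma 7.** *On a split chain, the output of a zero-respecting method is supported on the first $2Z$ coordinates. This remains true if $\frac\mu2\|x\|^2$ is added to every loss.*

*Proof.* Let $\mathcal V_m$ be the span of the first $m$ coordinate vectors. For every $j\ge0$, the gradient maps of clients $i>k$ preserve $\mathcal V_{2j}$, and those of clients $i\le k$ preserve $\mathcal V_{2j+1}$.

Suppose all messages received by the server so far lie in $\mathcal V_{2j}$. After a round with no client $i\le k$, they still do. After any other round, they lie in $\mathcal V_{2j+2}$. Induction proves the claim. ∎

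**One informative client.** Let $f_i=\frac\mu2\|x\|^2$ for $i>1$, and $f_1=\frac\mu2\|x\|^2-x[1]$. The output is $0$ until client $1$ appears. The expected squared distance and the expected function gap are therefore at least $(1-1/T_{\max})^R$ times their initial values.

This proves the strongly convex bound when $\sqrt\kappa\,\underline T_2\le14T_{\max}$. With $\mu=\beta$, it proves the PL bound when $\kappa\underline T_1\le1080T_{\max}$.

### E.2 Proof of Theorem 4 (Strong Convexity)

We may assume $\sqrt\kappa\,\underline T_2>14T_{\max}$, which forces $\kappa>2$. Choose $k$ by (13) with $\nu=2$. Put $d=4R$ and $c=(L-\mu)k/(2N)$, and let $\theta\in(0,1)$ solve $\mu\theta=c(1-\theta)^2$. We use Nesterov's quadratic chain [21]:

$$\varphi_1=\tfrac12(1-x[1])^2,\qquad\varphi_j=\tfrac12(x[j-1]-x[j])^2\ \ (2\le j\le d),\qquad\varphi_{d+1}=\tfrac{1-\theta}2x[d]^2 .$$

Its odd and even parts are convex and $2$-smooth. Split it with factor $(L-\mu)/2$ and add $\frac\mu2\|x\|^2$ to every loss. Then Assumptions 2 and 3 hold, and $F=\frac\mu2\|x\|^2+cf$. Substituting into $\nabla F=0$ shows that $x^\star[j]=\theta^j$.

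Since $2Z\le d/2$, Lemma 7 gives

$$\|x-x^\star\|^2\ge\sum_{j=2Z+1}^d\theta^{2j}\ge\tfrac12\theta^{4Z}\|x^\star\|^2.$$

Moreover, $1-\theta\le\sqrt{\mu/c}\le2\sqrt{N/(\kappa k)}$. By (13),

$$p_k(1-\theta^4)\le\frac{8\sqrt3}{\sqrt\kappa\,\underline T_2}\le\frac{15}{T_{\max}+\sqrt\kappa\,\underline T_2}.$$

The bound follows from (14). ∎

### E.3 A Nonconvex Chain

Let $\omega(t)=\int_{-\infty}^t(1-|s|)_+\,ds$, and define

$$\phi(s,t)=1-\omega(4s-1)\,\omega(t)+\tfrac12(t_-)^2 .$$

For $\theta\in(0,1]$, put $u_0=1$ and $u_j=x[j]/\theta^j$. Define $\varphi_j=\theta^{2j}\phi(u_{j-1},u_j)$ for $1\le j\le d$. Since $\nabla\phi(0,0)=0$, the sum $f$ is a chain. We have $\phi\ge0=\phi(1,1)$, so $\inf f=0$. Also $\frac12\le\phi(s,0)\le1$ for all $s$.

The function $\phi$ is $C^1$ and piecewise polynomial, with $|\phi_{ss}|\le16$, $|\phi_{st}|\le4$ and $|\phi_{tt}|\le2$. The rescaling multiplies these bounds by $\theta^2$, $\theta$ and $1$. Links of equal parity use disjoint coordinates, so the odd and even parts are $20$-smooth. Splitting with factor $L/20$ therefore satisfies Assumption 2 and gives $F=cf$, where $c=Lk/(20N)$.

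**Lemma 8.** *If $\theta<1$, then $f\le\frac{9}{2(1-\theta^2)}\|\nabla f\|^2$. If $\theta=1$ and $x[d]=0$, then $\|\nabla f(x)\|\ge\frac12$.*

*Proof.* Put

$$\pi_j=-\phi_t(u_{j-1},u_j)=\omega(4u_{j-1}-1)\,(1-|u_j|)_++(u_j)_- .$$

The function $\phi$ is nonincreasing in both arguments, so the two contributions to each partial derivative of $f$ have the same sign. Hence $\|\nabla f\|^2\ge\sum_j\theta^{2j}\pi_j^2$.

Let $j_0$ be the first index with $u_{j_0}<\frac12$, or $j_0=d+1$ if there is none. For $j\le\min\{j_0,d\}$ we have $\omega(4u_{j-1}-1)=1$. We record three facts.

- For $j<j_0$, $\ \phi(u_{j-1},u_j)=\frac12(1-u_j)_+^2=\frac12\pi_j^2$.
- For every $j$, $\ \phi(u_{j-1},u_j)\le1+\frac12\pi_j^2$.
- If $j_0\le d$, then $\pi_{j_0}\ge\frac12$, so $\theta^{2j_0}\le4\|\nabla f\|^2$.

The third fact proves the claim for $\theta=1$. For $\theta<1$, the three together give

$$f\le\tfrac12\|\nabla f\|^2+\sum_{j=j_0}^d\theta^{2j}\le\Big(\frac12+\frac4{1-\theta^2}\Big)\|\nabla f\|^2.\qquad∎$$

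### E.4 Proof of Theorem 4 (PL Condition)

We may assume $\kappa\underline T_1>1080T_{\max}$. Choose $k$ by (13) with $\nu=1$, so that $\kappa k/N>360$. Use the chain of E.3 with $d=4R$ and $1-\theta^2=180N/(\kappa k)$. By Lemma 8, $F$ satisfies Assumption 4 with constant $c(1-\theta^2)/9=\beta$.

Lemma 7 and the bounds on $\phi(s,0)$ give

$$F(x)\ge\frac c2\sum_{j=2Z+1}^d\theta^{2j}\ge\frac14\theta^{4Z}F(0).$$

Finally,

$$p_k(1-\theta^4)\le\frac{360Np_k}{\kappa k}\le\frac{1080}{\kappa\underline T_1}\le\frac{1081}{T_{\max}+\kappa\underline T_1}.$$

Since $F^\star=0$, the bound follows from (14). ∎

### E.5 Proof of Theorem 4 (General Nonconvexity)

Choose $k$ by (13) with $\nu=1$. Use the chain of E.3 with $\theta=1$ and $d=\lceil4Rp_k\rceil$. Since $R\ge T_{\max}$, we have $d\le5Rp_k$.

Replace each $f_i(x)$ by $\sigma^2f_i(x/\sigma)$, where $c\sigma^2d=\bar\Delta$. This preserves smoothness and gives $\Delta\le\bar\Delta$.

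By Markov's inequality, $2Z<d$ with probability at least $\frac12$. On that event, Lemmas 7 and 8 give $\|\nabla F(x)\|^2\ge c^2\sigma^2/4=c\bar\Delta/(4d)$. Therefore

$$\mathbb E\|\nabla F(x)\|^2\ge\frac{c\bar\Delta}{8d}\ge\frac{L\bar\Delta}{800R}\cdot\frac{kT_k}{N}\ge\frac{L\bar\Delta\,\underline T_1}{2400R}.\qquad∎$$
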